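# On the Price of Double Robustness in the Evaluation of Surrogate Markers

Claude

*Autonomous unpublished manuscript*

**Summary.** Doubly robust estimators of the proportion of treatment effect explained by a surrogate rest on one of two assumptions. One is a parametric propensity score model. The other is a pair of outcome models in which the surrogate is stochastically monotone in an index of the confounders. We show that the two do not support the same accuracy. We take bounded data, strict overlap and a treatment effect bounded away from zero, with a conditional surrogate density and an outcome regression that are $r$-Hölder in the surrogate, $0<r\le1$. If the surrogate density is bounded away from zero, uniform root-$n$ estimation under the propensity score model is possible exactly when $r\ge1/4$. Under the outcome models, with the propensity score and covariate distribution otherwise unrestricted, the threshold rises to $1/3$. It is $1-1/\sqrt2$ if the density is also $r$-Hölder in the index. Below these two thresholds the minimax rates are $n^{-2r/(1+r)}$ and $n^{-(2r-r^2)}$, up to logarithms. If the density may vanish, the rate under either assumption is $n^{-r/(1+r)}$ up to logarithms. The upper bounds come from a runs estimator that uses the smoothness class but is not told which model is correct.

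**Key words:** Double robustness; Minimax lower bound; Proportion of treatment effect explained; Stochastic monotonicity; Surrogate marker.

## 1. Introduction

A surrogate marker $S$ is useful when the effect of a treatment $A$ on $S$ accounts for much of its effect on a primary outcome $Y$. Wang et al. (2020) measured this by the proportion of treatment effect (PTE) explained by an optimal transformation of $S$. Han, Wang & Cai (2021), henceforth HWC, carried this measure over to real world data, where treatment depends on confounders $\mathbf X$. They posit a parametric propensity score (PS) model and two outcome regression (OR) models. The latter are a generalized regression model for $S$ (Han, 1987), which is monotone in a linear index of $\mathbf X$, and a varying-coefficient model for $Y$ (Hastie & Tibshirani, 1993). Assuming continuous differentiability, HWC derive a root-$n$ limit for an inverse probability weighted estimator under the PS model, and consistency of a doubly robust estimator under either set of models. They do not ask how much smoothness is needed, or whether the answer depends on which model is correct.

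Other work has developed estimators for related surrogacy measures (Agniel et al., 2023; Liu et al., 2026) and for distances between counterfactual densities (Kennedy et al., 2023). The closest lower bounds that we know of are of two kinds. Without confounding, smooth integral functionals of a density need a quarter of a derivative for root-$n$ estimation (Bickel & Ritov, 1988; Birgé & Massart, 1995), and the entropy of a density that may vanish needs a whole derivative (Han, Jiao, Weissman & Wu, 2020). With confounding, lower bounds for average effects are known over Hölder classes (Robins et al., 2009) and for discrete confounders (Zeng et al., 2024), the latter matched by Tan & Syrgkanis (2026). For densities bounded away from zero, the first kind gives no obstruction above smoothness $1/4$. The second kind imposes no monotonicity and does not transfer to the OR models of HWC.

In this paper, we prove a lower bound that arises from the interaction of the two problems. Monotonicity stops confounding from hiding a change in the distribution function of $S$, but it leaves room to hide a rapid oscillation in the density, and the PTE responds to that oscillation. There is therefore a range of smoothness in which the PTE is root-$n$ estimable under the PS model but not under the OR models, even if the treatment effect and the index are known. We also construct a doubly robust estimator showing that the thresholds are sharp for any fixed number of confounders and an unknown index.

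## 2. Methods

### 2.1 Setting and notation

We observe $n$ independent copies of $(Y,S,A,\mathbf X)$, with $Y,S\in[0,1]$, $A\in\{0,1\}$ and $\mathbf X\in[0,1]^p$. The potential outcomes $\{Y^{(a)},S^{(a)}\}_{a=0,1}$ are independent of $A$ given $\mathbf X$. Let $\pi_a(\mathbf x)=P(A=a\mid\mathbf X=\mathbf x)$. Let $\psi_{a,f}(s;\mathbf x)$ be the density of $S$ given $A=a,\mathbf X=\mathbf x$, and let $\psi_{a,m}(s;\mathbf x)=E(Y\mid A=a,S=s,\mathbf X=\mathbf x)$. The density $f_a$ of $S^{(a)}$ and the regression $m_a(s)=E(Y^{(a)}\mid S^{(a)}=s)$ are identified by

$$
f_a(s)=E\,\psi_{a,f}(s;\mathbf X),\qquad e_a(s):=m_a(s)f_a(s)=E\{\psi_{a,m}(s;\mathbf X)\psi_{a,f}(s;\mathbf X)\}.
$$

For $0<r\le1$, write $\|u\|_{(r)}=\sup|u|+\sup_{s\ne s'}|u(s)-u(s')|/|s-s'|^r$.

### 2.2 Target parameter

The treatment effect is $\Delta=\int(e_1-e_0)$. With $\mathcal P_a=f_a/(f_0+f_1)$, the optimal transformation is $g_{\rm opt}=m_1\mathcal P_1+m_0\mathcal P_0+\lambda\mathcal P_0$, where $\lambda$ is determined by $\int g_{\rm opt}f_0=\int e_0$. The target is

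$$
\mathrm{PTE}=\Delta^{-1}\int g_{\rm opt}(f_1-f_0).
$$

HWC ensure that it lies in $[0,1]$ through two conditions. Condition (A1) is that $g_{\rm opt}(S^{(1)})$ stochastically dominates $g_{\rm opt}(S^{(0)})$. Condition (A2) is that the regression of $Y^{(a)}$ on $g_{\rm opt}(S^{(a)})$ is at least as large for $a=1$ as for $a=0$.

With $0/0=0$, define

$$
H=\int\frac{f_0f_1}{f_0+f_1}\le\frac12,\qquad R=\int\frac{e_1f_0-e_0f_1}{f_0+f_1}.
$$

Then $\lambda=-R/(1-H)$ and $\int(m_1-g_{\rm opt})f_1=R-\lambda H=R/(1-H)$. Hence

$$
\mathrm{PTE}=1-\frac{R}{(1-H)\Delta}. \tag{1}
$$

### 2.3 The two models

Fix $r\in(0,1]$, $q\in[0,1]$, $\tau\in[0,1/2]$, $\varepsilon\in(0,1/3]$, $\Delta_0\in(0,1/2]$ and a constant $L$. Every law we consider satisfies, for all $a$ and $\mathbf x$,

$$
\pi_a(\mathbf x)\ge\varepsilon,\quad \Delta\ge\Delta_0,\quad f_0+f_1\ge\tau,\quad \|\psi_{a,f}(\cdot;\mathbf x)\|_{(r)}\le L,\quad \|\psi_{a,m}(\cdot;\mathbf x)\|_{(r)}\le L. \tag{2}
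$$

The distribution of $\mathbf X$ on $[0,1]^p$ is arbitrary.

The class $\mathcal M_{\rm PS}$ adds the requirement $\pi_1(\mathbf x)=\operatorname{expit}\{\boldsymbol\alpha^{\sf T}\boldsymbol\Phi(\mathbf x)\}$ with $\|\boldsymbol\alpha\|_2\le L$. Here $\boldsymbol\Phi$ is a fixed vector of bounded functions that includes the constant $1$.

The class $\mathcal M_{\rm OR}$ instead adds the following, for $a=0,1$.

- **(O1)** $\psi_{a,f}(s;\mathbf x)=\varphi_a(s;\boldsymbol\gamma_a^{\sf T}\mathbf x)$ for a unit vector $\boldsymbol\gamma_a$, and $\int_0^s\varphi_a(s';t)\,ds'$ is nonincreasing in $t$ for every $s$.
- **(O2)** $|\varphi_a(s;t)-\varphi_a(s;t')|\le L|t-t'|^q$ for $t\ne t'$. When $q=0$ this is no restriction.
- **(O3)** $\psi_{a,m}(s;\mathbf x)=M\{\boldsymbol\beta_a(s)^{\sf T}(1,\mathbf x^{\sf T})^{\sf T}\}$, and each entry of $\boldsymbol\beta_a$ has $\|\cdot\|_{(r)}$ norm at most $L$.

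The index $t$ ranges over $\boldsymbol\gamma_a^{\sf T}[0,1]^p$. The link $M\in C^{p+2}(\mathbb R)$ is known and takes the values $1/4$ and $3/4$, as the identity and logistic links do. We take $L$ larger than a constant that depends only on $M$.

The generalized regression model of HWC implies (O1). Conversely, if the monotonicity in (O1) is strict for $0<s<1$, that model holds, with the conditional quantile function applied to a uniform error. All laws in our lower bounds are strictly monotone in this sense. For bounded data, the differentiability assumption of HWC corresponds to $r=q=1$. They state no lower bound on the densities, which corresponds to $\tau=0$.

Fix $\eta\in(0,1/4]$. The minimax error over a class $\mathcal M$ is

$$
\mathcal R_n(\mathcal M)=\inf\Big\{\rho:\ \sup_{P\in\mathcal M}P\big(|\widehat{\mathrm{PTE}}-\mathrm{PTE}|>\rho\big)\le\eta\ \text{ for some estimator}\Big\}.
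$$

Root-$n$ estimation means $\mathcal R_n=O(n^{-1/2})$. Positive constants $c,C$ may depend on all the fixed quantities above, and all bounds are for sufficiently large $n$.

## 3. Two Lower Bounds

### 3.1 When only the outcome models hold

Define

$$
b=\max\Big\{q,\frac r{1+r}\Big\},\qquad \kappa=b+r(1-b). \tag{3}
$$

Thus $\kappa=2r/(1+r)$ when $q=0$, and $\kappa=2r-r^2$ when $q=r$.

**Theorem 1.** *For every $p\ge1$ and all parameter values in Section 2.3,*

$$
\mathcal R_n(\mathcal M_{\rm OR})\ge c\,(n\log n)^{-\kappa}.
$$

*The bound holds over laws for which $\boldsymbol\gamma_0$, $\boldsymbol\gamma_1$, $\Delta$ and the distribution of $Y$ given $(A,S,\mathbf X)$ are known, $\psi_{a,f}\ge1/4$, and* (A1) *and* (A2) *hold.*

The proof is in Appendix 1, and the exponent can be understood as follows. Divide the index into $K\asymp n\log n$ strata, which is too many to learn their propensity scores. Within each stratum, add to the treated density a wave of amplitude $\delta$ and wavelength $h$, with a sign that is correlated with the propensity score. Monotonicity allows $\delta h\lesssim1/K$, and smoothness allows $\delta\lesssim\min(h^r,K^{-q})$. If the control density carries the same wave with amplitude $h^r$, the PTE moves by order $\delta h^r$. The choice $\delta\asymp K^{-b}$, $h\asymp K^{b-1}$ gives $K^{-\kappa}$.

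### 3.2 When both models hold

The next bounds show what is lost even in a randomized trial. They adapt to the PTE the constructions of Birgé & Massart (1995) and of Han, Jiao, Weissman & Wu (2020), respectively.

**Theorem 2.** *Let $\mathcal M_0$ consist of the laws in $\mathcal M_{\rm PS}\cap\mathcal M_{\rm OR}$ for which $A$ is independent of $\mathbf X$ and* (A1) *and* (A2) *hold.*

*(a) For every $\tau\in[0,1/2]$, $\ \mathcal R_n(\mathcal M_0)\ge c\{n^{-1/2}+n^{-4r/(1+4r)}\}$.*

*(b) For $\tau=0$, $\ \mathcal R_n(\mathcal M_0)\ge c\,n^{-r/(1+r)}(\log n)^{-(2+r)/(1+r)}$.*

The proof is also in Appendix 1.

## 4. A Doubly Robust Estimation Method

We first choose weights using only $(A_i,\mathbf X_i)_{i\le n}$. We then estimate $H$ and $R$ by comparing patients with adjacent surrogate values.

### 4.1 Weighting

Let $\nu=\kappa$ if $\tau>0$, and $\nu=b$ if $\tau=0$. Put

$$
\rho_n(\nu)=\begin{cases}n^{-1/2},&\nu>1/2,\\ n^{-1/2}\log n,&\nu=1/2,\\ n^{-\nu},&\nu<1/2.\end{cases}
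$$

Let $\mathcal E_l$ be the class of sets $\{\mathbf x:\boldsymbol\gamma^{\sf T}\mathbf x\in U\}$, where $\boldsymbol\gamma$ is any unit vector and $U$ is a union of at most $2^l$ intervals. For $\mathbf j\in\mathbb Z^p$, let $\phi_{\mathbf j}(\mathbf x)=\exp(\pi\sqrt{-1}\,\mathbf j^{\sf T}\mathbf x)$. The imbalance of weights $w\in[0,1/\varepsilon]^n$ is

$$
B(w)=\sum_{a=0}^1\sum_{\mathbf j\in\mathbb Z^p}\sum_{l\ge0}\frac{2^{-\nu l}B_{a\mathbf jl}(w)}{(1+|\mathbf j|)^{p+1}},
$$

where

$$
B_{a\mathbf jl}(w)=\sup_{E\in\mathcal E_l}\Big|\frac1n\sum_{i=1}^n\{w_iI(A_i=a)-1\}\phi_{\mathbf j}(\mathbf X_i)I(\mathbf X_i\in E)\Big|.
$$

Fit the PS model by maximum likelihood over $\|\boldsymbol\alpha\|_2\le L$, and set $\widehat w_i=\min\{1/\pi_{A_i}(\mathbf X_i;\widehat{\boldsymbol\alpha}),1/\varepsilon\}$. For a constant $C_*$, take $w=\widehat w$ if $B(\widehat w)\le C_*\rho_n(\nu)$. Otherwise take the least-norm minimizer of the convex function $B$. Minimizing worst-case imbalance, and analyzing the result by comparison with the true inverse probability weights, follows the balancing literature (Hirshberg & Wager, 2021).

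### 4.2 Estimation from adjacent pairs

Retain patient $i$ independently with probability $\varepsilon w_i/2$, and sort the retained patients by $S$. With $N=\varepsilon n/2$, and with the first two sums taken over adjacent retained patients, define

$$
\widehat H=\frac1{2N}\sum(A'-A)^2,\qquad \widehat R=\frac1{2N}\sum(A'-A)(Y'-Y),\qquad \widehat\Delta=\frac1n\sum_{i=1}^nw_i(2A_i-1)Y_i.
$$

Substituting these into (1) gives $\widehat{\mathrm{PTE}}$, which we set to $0$ if the denominator vanishes. The statistic $\widehat H$ is a rescaled count of runs (Wald & Wolfowitz, 1940), whose connection with $H$ for two independent samples is classical (Henze & Penrose, 1999). The procedure uses no bandwidth and does not estimate the index.

### 4.3 Rates and thresholds

**Theorem 3.** *If $C_*$ is a sufficiently large constant, then with probability at least $1-\eta$ under every law in the class indicated,*

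$$
|\widehat{\mathrm{PTE}}-\mathrm{PTE}|\le C\times\begin{cases}
n^{-2r}+n^{-1/2}&\text{on }\mathcal M_{\rm PS},\ \tau>0,\\
n^{-2r}+\rho_n(\kappa)&\text{on }\mathcal M_{\rm OR},\ \tau>0,\\
n^{-r/(1+r)}&\text{on }\mathcal M_{\rm PS},\ \tau=0,\\
n^{-r/(1+r)}+\rho_n(b)&\text{on }\mathcal M_{\rm OR},\ \tau=0.
\end{cases}
$$

We prove this in Appendix 2. Table 1 combines the three theorems. Its rows for $\mathcal M_{\rm OR}$ also hold for $\mathcal M_{\rm PS}\cup\mathcal M_{\rm OR}$, the class that a doubly robust method must cover.

**Table 1.** Conditions for root-$n$ estimation of the PTE.

| Density bound | Class | Possible if | Impossible if |
|---|---|---|---|
| $\tau>0$ | $\mathcal M_{\rm PS}$ | $r\ge1/4$ | $r<1/4$ |
| $\tau>0$ | $\mathcal M_{\rm OR}$, any $q$ | $r\ge1/4$ and $\kappa>1/2$ | $r<1/4$ or $\kappa<1/2$ |
| $\tau>0$ | $\mathcal M_{\rm OR}$, $q=r$ | $r>1-1/\sqrt2$ | $r<1-1/\sqrt2$ |
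| $\tau>0$ | $\mathcal M_{\rm OR}$, $q=0$ | $r>1/3$ | $r<1/3$ |
| $\tau=0$ | $\mathcal M_{\rm PS}$ | $r=1$ | $r<1$ |
| $\tau=0$ | $\mathcal M_{\rm OR}$ | $r=1$ and $q>1/2$ | $r<1$ |

If $\tau>0$ and $q\le r$, then $\kappa\le2r$, so $\mathcal R_n(\mathcal M_{\rm OR})$ equals $n^{-\min(\kappa,1/2)}$ up to logarithms. For example, at $r=1/4$ and $q=0$ the rate is $n^{-1/2}$ under the PS model and $n^{-2/5}$, up to logarithms, under the OR models. If $\tau=0$, both classes have rate $n^{-r/(1+r)}$ up to logarithms.

## 5. Discussion

These results locate the room for improvement in HWC. If the surrogate density may vanish, their differentiability assumption cannot be replaced by any Hölder exponent $r<1$ while keeping a uniform root-$n$ rate. If the density is bounded below, the assumption can be weakened considerably, and smoothness in the index can be dropped once $r>1/3$. The two halves of double robustness then have different thresholds. The difference comes from the dependence of the PTE on densities. In Theorem 1 the treatment effect is known, and each $P(S^{(a)}\le s)$ remains root-$n$ estimable throughout $\mathcal M_{\rm OR}$ (Remark 2).

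The analysis has several limitations. First, logarithmic gaps remain between the upper and lower bounds. In particular, we do not settle root-$n$ estimation under the OR models at the boundary $\nu=1/2$. Second, the least favorable laws in Theorem 1 have an irregular covariate density and a rough propensity score. Remark 1 extends the bound to Hölder propensity scores, without a matching upper bound. Third, our bounds are uniform over classes, whereas the results of HWC concern a fixed law. Finally, the estimator serves to establish attainability, and we give no limiting distribution or numerical evaluation for it.

## Appendix 1

### Proofs of the lower bounds

We use the method of two priors (Tsybakov, 2009, Theorem 2.15) in the following form. Suppose two priors on $\mathcal M$ give probability $1-o(1)$ to $\{\mathrm{PTE}\le x-\rho\}$ and $\{\mathrm{PTE}\ge x+\rho\}$, respectively. If the two marginal laws of the data are within $1/4+o(1)$ in total variation, then every estimator has error at least $\rho$ with probability at least $3/8-o(1)$ under some law. Hence $\mathcal R_n(\mathcal M)\ge\rho$.

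It suffices to bound the total variation for a Poisson sample whose mean size, which may depend on the law, is at least $2n$. Such a sample supplies $n$ independent observations with probability $1-o(1)$, uniformly.

**A moment-matching measure.** Poisson moment matching follows Wu & Yang (2016), and its use to conceal confounding follows Zeng et al. (2024). The explicit nodes below are modeled on the dual polynomial of Špalek (2008).

Let $J=\lceil2\log_2n\rceil$, $\theta=1/(24J)$ and $\mathcal Z=\{2,3\}\cup\{1,4,9,\dots,J^2\}$. Define

$$
\sigma_z=\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{z'}{z'-z}\quad(z\in\mathcal Z),\qquad \sigma_0=-1.
$$

For $y\in(0,1]$, let $p_{il}(z)$ be the probability that independent Poisson variables with means $\theta z$ and $\theta(z+y)$ equal $i$ and $l$. We take $y=1$ except in Remark 1.

**Lemma 1.** *There are absolute constants $C_0,c_0>0$ such that:*

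*(i) $\sum_{z\in\mathcal Z}\sigma_zP(z)=P(0)$ for every polynomial $P$ of degree at most $J+1$, and $\sum_{z\in\mathcal Z}|\sigma_z|z\le C_0$;*

*(ii) $\sum_{i,l\ge0}\big|\sum_{z\in\mathcal Z\cup\{0\}}\sigma_zp_{il}(z)\big|\le C_0n^{-2}$;*

*(iii) $\sum_{z\in\mathcal Z\cup\{0\}}\sigma_z/(2z+1)\le-c_0$.*

*Proof.* The identity in (i) is Lagrange interpolation at $J+2$ nodes. For $1\le i\le J$,

$$
\prod_{l\le J,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(J!)^2}{(J-i)!(J+i)!}\le2,
$$

so $|\sigma_{i^2}|\le12/|(i^2-2)(i^2-3)|$. The weights $\sigma_2$ and $\sigma_3$ are bounded because $\prod_{l\ge1}l^2/|l^2-z|$ converges for $z=2,3$. This proves (i).

For (ii), expand each $p_{il}$ in powers of $z$. The absolute coefficients, summed over $(i,l)$, are at most those of $e^{-\theta y}e^{2\theta z}e^{\theta z}e^{\theta(z+y)}=e^{4\theta z}$. By (i), powers up to $J+1$ contribute nothing. Since $z\le J^2$ and $4e\theta J<1/2$, the remaining powers contribute at most

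$$
C_0\sum_{d\ge J+2}\frac{(4\theta J^2)^d}{d!}\le C_0\sum_{d\ge J+2}(4e\theta J)^d\le C_02^{-J}.
$$

For (iii), let $P$ interpolate $1/(2z+1)$ on $\mathcal Z$. Then $1-(2x+1)P(x)=\prod_{z\in\mathcal Z}(z-x)/(z+1/2)$, because the two sides have degree at most $J+2$ and agree on $\mathcal Z\cup\{-1/2\}$. The sum in (iii) is therefore $P(0)-1=-\prod_z\{1+1/(2z)\}^{-1}$. Finally, $\sum_{z\in\mathcal Z}1/z$ is bounded. ∎

**Common ingredients.** In every construction, $Y$ is Bernoulli with mean $(1+2A)/4$ given $(A,S,\mathbf X)$. Then (O3) and (A2) hold, $\Delta=1/2$ and $R=H\Delta$.

Since $\lambda\le0$, the function $g_{\rm opt}$ is increasing and affine in $\mathcal P_1$. Each set $\{\mathcal P_1\ge u\}$ has at least as much mass under $f_1$ as under $f_0$. Indeed, $f_1\ge f_0$ on the set if $u\ge1/2$, and $f_1\le f_0$ off it otherwise. Thus (A1) holds.

By (1),

$$
\mathrm{PTE}=\frac{1-2H}{1-H}=\frac{2D}{2+D},\qquad D=2-4H=\int\frac{(f_1-f_0)^2}{f_0+f_1}\in[0,2]. \tag{4}
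$$

The derivative of the PTE in $D$ is at least $1/4$. We will also use

$$
\frac{\partial}{\partial f_1}\frac{(f_1-f_0)^2}{f_0+f_1}=(f_1-f_0)\,\frac{f_1+3f_0}{(f_0+f_1)^2}. \tag{5}
$$

Let $d_L$ and $d_R$ be the densities equal to $6\sin^2(3\pi s)$ on $[0,1/3]$ and on $[2/3,1]$, respectively, and zero elsewhere. Put

$$
d_a(s;t)=\frac{3-a-t}4\,d_L(s)+\frac{1+a+t}4\,d_R(s).
$$

The $t$-derivative of its distribution function is negative for $0<s<1$ and equals $-1/4$ on $[1/3,2/3]$. The index is always $t=X_1$. The other coordinates of $\mathbf X$ are uniform and independent of everything else.

For an integer $k\ge1$, put $h=1/(3k)$ and $\chi(s)=\sin(2\pi s/h)I(1/3\le s\le2/3)$. Then $\int\chi^2=1/6$ and $\|\chi\|_{(r)}\le1+2\pi h^{-r}$. The primitive $\int_0^s\chi$ is at most $h/\pi$ in absolute value and vanishes outside $[1/3,2/3]$.

**Proof of Theorem 1.**

*Step 1: the laws.* Take

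$$
K=\lceil n/\theta\rceil,\qquad k=\lceil K^{1-b}\rceil,\qquad \delta_0=\tfrac14K^{-r(1-b)},\qquad \delta_1=\tfrac1{16}K^{-b}.
$$

Then $K^{b-1}/6\le h\le K^{b-1}/3$. Since $b\ge r(1-b)$, we also have $\delta_1\le\delta_0/4$. For $j=1,\dots,K$, define the stratum

$$
I_j=\Big\{t:\ \frac{2j-1}{4K}\le\Big|t-\frac12\Big|\le\frac{2j}{4K}\Big\}.
$$

Given $z_j\in\mathcal Z$ and $\xi_j\in\{-1,1\}$, let $X_1$ fall in $I_j$ with probability proportional to $2z_j+1$ and be uniform there. On $I_j$, set $\pi_1=z_j/(2z_j+1)\in[1/3,1/2]$ and $\xi(t)=\xi_j$. Interpolate both linearly across the gaps, so that $|\xi|\le1$ and $|\xi'|\le8K$. Define

$$
\varphi_0(s;t)=\frac{1+d_0(s;t)}2+\delta_0\chi(s),\qquad \varphi_1(s;t)=\frac{1+d_1(s;t)}2+\delta_1\xi(t)\chi(s).
$$

These are densities bounded below by $1/4$. Their $\|\cdot\|_{(r)}$ norms are bounded by an absolute constant, because $\delta_0h^{-r}\le3/2$. Condition (O2) follows from $b\ge q$ and

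$$
\delta_1|\xi(t)-\xi(t')|\le\delta_1\min(2,8K|t-t'|)\le8\delta_1K^q|t-t'|^q.
$$

For (O1), the wave affects the distribution function only on $[1/3,2/3]$. There the $t$-derivative of the treated distribution function is almost everywhere at most

$$
-\frac18+8K\delta_1\frac h\pi\le-\frac18+\frac1{6\pi}<0.
$$

The control wave does not depend on $t$. Thus every such law belongs to $\mathcal M_{\rm OR}$, with strict monotonicity.

*Step 2: separation.* By symmetry $EX_1=1/2$, and $d_a$ is affine in $t$. Hence

$$
f_0=\frac{1+d_0(\cdot;1/2)}2+\delta_0\chi,\qquad f_1=\frac{1+d_1(\cdot;1/2)}2+\delta_1\bar\xi\chi,\qquad \bar\xi=\frac{\sum_j(2z_j+1)\xi_j}{\sum_j(2z_j+1)}.
$$

The PTE therefore depends on the parameters only through $\bar\xi\in[-1,1]$. On the middle third, $f_0+f_1\le2$, so the fraction on the right of (5) is at least $1/2$. It follows that

$$
\frac{dD}{d\bar\xi}\le-\frac{\delta_1(\delta_0-\delta_1)}2\int\chi^2\le-\frac{\delta_0\delta_1}{24}=-cK^{-\kappa}. \tag{6}
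$$

Put $\|\sigma\|=\sum_{z\in\mathcal Z}|\sigma_z|\ge1$. Under both priors, draw the $z_j$ independently with probabilities $|\sigma_z|/\|\sigma\|$. Under the prior labeled $\pm$, set $\xi_j=\pm\operatorname{sign}(\sigma_{z_j})$. Lemma 1(i) gives $\sum_{z\in\mathcal Z}\sigma_z(2z+1)=1$. By Chebyshev's inequality,

$$
\bar\xi=\pm\Big\{\sum_{z\in\mathcal Z}|\sigma_z|(2z+1)\Big\}^{-1}+O_p(J^2K^{-1/2}).
$$

The leading term has absolute value at least $1/(3C_0)$. By (4) and (6), the priors separate the PTE by $cK^{-\kappa}$ with probability $1-o(1)$.

*Step 3: indistinguishability.* Take a Poisson sample of mean size $\theta\sum_j(2z_j+1)\ge2n$. Stratum $j$ contains independent Poisson numbers of treated and control patients, with means $\theta z_j$ and $\theta(z_j+1)$. Record these two counts, together with $\xi_j$ if the treated count is positive. The full sample can be generated from these records by a rule that is the same under both priors. Under each prior the records are independent across strata.

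A record with no treated patient has the same probability under both priors. For counts $(i,l)$ with $i\ge1$ and either recorded sign, the two probabilities differ in absolute value by

$$
\|\sigma\|^{-1}\Big|\sum_{z\in\mathcal Z}\sigma_zp_{il}(z)\Big|.
$$

Since $p_{il}(0)=0$ for $i\ge1$, Lemma 1(ii) bounds the total variation for one stratum by $C_0n^{-2}$. For all strata it is at most $C_0Kn^{-2}=o(1)$. As $K\asymp n\log n$, the theorem follows. ∎

**Remark 1.** Fix $u\in(0,1/2)$ and put $y=K^{-u}$. Replace $z_j+1$ and $2z_j+1$ above by $z_j+y$ and $2z_j+y$. Then $|\pi_1-1/2|\le y/4$, so $\pi_1$ is $u$-Hölder with bounded norm. The leading term of $\bar\xi$ becomes $\pm y/\sum_{z\in\mathcal Z}|\sigma_z|(2z+y)$, which still dominates $J^2K^{-1/2}$. Step 3 is unchanged. Hence the bound $c(n\log n)^{-\kappa-u}$ holds when the propensity score is also required to lie in a fixed $u$-Hölder ball of sufficiently large radius.

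**Proof of Theorem 2(a).** Start from uniform $\mathbf X$, $\pi_1=1/2$ and $\varphi_a=(1+d_a)/2$.

First replace $d_1(s;t)$ by $d_1(s;t+\delta)$. By (5), $D$ increases by at least $c\delta$ for small $\delta>0$, while the chi-squared divergence for one observation is at most $C\delta^2$. Taking $\delta$ to be a small multiple of $n^{-1/2}$ gives the first term.

For the second term, take $k=\lceil n^{2/(1+4r)}\rceil$ and $\delta=h^r/4$. On the $j$th period of $\chi$, add $\delta\xi_j\chi$ to the original $\varphi_1$, where the $\xi_j$ are independent uniform signs. These laws belong to $\mathcal M_0$, and each increases $D$ by at least $\delta^2/12$. If $\xi'$ is an independent copy of the signs, one plus the chi-squared divergence of the mixture from the starting law is

$$
E\Big(1+\frac{\delta^2h}2\sum_{j=1}^k\xi_j\xi_j'\Big)^n\le\exp\Big(\frac{n^2\delta^4h}{24}\Big)\le e^{1/6144}.
$$

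The total variation is therefore below $1/4$, and $\delta^2\asymp n^{-4r/(1+4r)}$. ∎

**Proof of Theorem 2(b).** Take $k=\lceil(n/J)^{1/(1+r)}\rceil$. Let $\chi_j$ be the density $(2/h)\sin^2(\pi s/h)$ on the $j$th of the $k$ intervals of length $h$ in the middle third. For $z_j\in\mathcal Z\cup\{0\}$, consider the Poisson sample whose intensity in arm $a$, with respect to $ds\,d\mathbf x$, is

$$
n\,d_a(s;x_1)+\theta\sum_{j=1}^k(z_j+1-a)\chi_j(s).
$$

Its mass is $nZ_a$, where $Z_a=1+(\theta/n)\sum_j(z_j+1-a)$. Uniformly in the $z_j$, we have $1\le Z_a\le1+o(1)$. Under the normalized law, $\mathbf X$ is uniform and $\pi_1=Z_1/(Z_0+Z_1)$ is constant. The bumps contribute at most an absolute constant times $J/(nh^{1+r})$ to the Hölder norm, and this quantity is bounded. Thus the law belongs to $\mathcal M_0$ with $\tau=0$.

Draw the $z_j$ independently from the normalized positive part of $(\sigma_z)_{z\in\mathcal Z\cup\{0\}}$ under one prior, and from the normalized negative part under the other. The two parts have equal mass, which lies in $[1,C_0]$, and the two distributions have the same bounded mean. The counts in the $k$ intervals are sufficient. By Lemma 1(ii), the total variation is $O(kn^{-2})=o(1)$.

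Put $a_n=k\theta/n$. Since $k/J^4\to\infty$, we have $Z_a=\bar Z_a+o_p(a_n)$, where $\bar Z_a$ is the same under both priors. The outer thirds therefore contribute to $H$ a common constant plus $o_p(a_n)$. The middle third contributes

$$
\{1+o(1)\}\frac\theta n\sum_j\frac{z_j(z_j+1)}{2z_j+1}=\frac{a_n}4\,E\Big(2z_1+1-\frac1{2z_1+1}\Big)+o_p(a_n).
$$

By Lemma 1(iii), the two expectations differ by at least a positive constant. By (4), the PTE is separated by order $a_n\asymp n^{-r/(1+r)}J^{-(2+r)/(1+r)}$. ∎

## Appendix 2

### Double robustness and rate of the estimator

Write $v=(f_0,f_1,e_0,e_1)$. Let $v_i$ be the vector of functions whose $f$ and $e$ entries for arm $A_i$ are $\psi_{A_i,f}(\cdot;\mathbf X_i)$ and $(\psi_{A_i,m}\psi_{A_i,f})(\cdot;\mathbf X_i)$, and whose entries for the other arm are zero. Put $v^w=n^{-1}\sum_iw_iv_i$. Let $\bar v$ be $v$ with the law of $\mathbf X$ replaced by its empirical law. All these vectors have entries with bounded $\|\cdot\|_{(r)}$ norm, and take values in the convex cone $\mathcal C=\{0\le e_a\le f_a,\ a=0,1\}$.

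Let $\mathcal U$ be the unit ball of $\|\cdot\|_{(r)}$ if $\tau>0$, and of the supremum norm if $\tau=0$. Put $\|g\|_{\mathcal U}=\sup_{u\in\mathcal U}|\int ug|$, summed over entries for a vector. Note that $\|g\|_{\mathcal U}\le\|g\|_1$.

Lemma 2 shows that weights need only control this norm. Lemmas 3 and 4 show that our weights do so. Lemma 5 analyzes the adjacent pairs.

**Lemma 2.** *For $T\in\{H,R,\Delta\}$ and $w\in[0,1/\varepsilon]^n$, we have $|T(v^w)-T(v)|\le C\|v^w-v\|_{\mathcal U}$. If $\tau>0$ and $\|v^w-v\|_{\mathcal U}$ is below a sufficiently small constant, then $f_0^w+f_1^w\ge\tau/2$.*

*Proof.* Write $T(v)=\int G\{v(s)\}ds$. The function $G$ is homogeneous of degree one. On $\mathcal C\setminus\{0\}$ its gradient is bounded and its Hessian is $O\{1/(f_0+f_1)\}$. In particular $G$ is Lipschitz, which settles the case $\tau=0$.

If $\tau>0$, then pointwise

$$
|G(v^w)-G(v)-\nabla G(v)^{\sf T}(v^w-v)|\le C|v^w-v|^2.
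$$

This follows from the Hessian bound where $|v^w-v|\le\tau/4$, and from the Lipschitz bound elsewhere. The entries of $\nabla G(v)$ belong to $C\mathcal U$, which controls the linear term. The entries of $v^w-v$ also belong to $C\mathcal U$, so $\|v^w-v\|_2^2\le C\|v^w-v\|_{\mathcal U}$. This controls the remainder. It also gives the last claim, since a function with bounded Hölder norm and small $L_2$ norm is uniformly small. ∎

**Lemma 3.** *For a law in $\mathcal M_{\rm OR}$ and each $a$, there is a nondecreasing function $\omega$ from the index range into $[0,1)$ such that*

$$
\|\varphi_a(\cdot;t')-\varphi_a(\cdot;t)\|_{\mathcal U}\le C|\omega(t')-\omega(t)|^\nu.
$$

*Proof.* Let $t_0$ be the left end of the index range, and put

$$
\omega(t)=\frac{t-t_0+\int s\,\varphi_a(s;t)\,ds}{\sqrt p+2}.
$$

Fix $t<t'$, and write $\delta=\omega(t')-\omega(t)\in(0,1)$, $\zeta=\varphi_a(\cdot;t')-\varphi_a(\cdot;t)$ and $Z(s)=\int_0^s\zeta$. By (O1), $Z\le0$, so $\|Z\|_1$ is the difference between the two conditional means. Hence $\|Z\|_1\le C\delta$ and $t'-t\le C\delta$.

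For $s\le1-h$, smoothness gives $|\zeta(s)|\le|Z(s+h)-Z(s)|/h+2Lh^r$. Since $\zeta$ is bounded, $\|\zeta\|_1\le C(\delta/h+h^r)$. Take $h=\delta^{1/(1+r)}$, and note that (O2) gives $\|\zeta\|_1\le C\delta^q$. Together these yield

$$
\|\zeta\|_1\le C\delta^b,
$$

which is the claim for $\tau=0$.

Now let $\|u\|_{(r)}\le1$, and let $u_h$ be its piecewise linear interpolant on a uniform grid of mesh $h\in[\delta^{1-b}/2,\delta^{1-b}]$. Then $|u-u_h|\le h^r$ and $|u_h'|\le h^{r-1}$. As $Z(0)=Z(1)=0$, integration by parts gives

$$
\Big|\int u\zeta\Big|\le h^{r-1}\|Z\|_1+h^r\|\zeta\|_1\le C\delta^{b+r(1-b)}=C\delta^\kappa.\qquad∎
$$

**Lemma 4.** *Let $w_i^*=1/\pi_{A_i}(\mathbf X_i)$.*

*(i) Under (2), $E\,B(w^*)\le C\rho_n(\nu)$.*

*(ii) On $\mathcal M_{\rm OR}$, $\|v^w-\bar v\|_{\mathcal U}\le CB(w)$ for every $w$.*

*Proof.* (i) The class $\mathcal E_l$ has VC dimension at most $C2^l$. To see this, put $k=2^l$ and take $m\ge2k$ points. Linear indices induce at most $Cm^{2p}$ weak orderings of the points, by counting the faces of an arrangement of fewer than $m^2$ hyperplanes. For each ordering, unions of $k$ intervals select at most $\{em/(2k)\}^{2k}$ subsets. Shattering requires $2^m\le Cm^{2p}\{em/(2k)\}^{2k}$, which forces $m\le Ck$.

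We use the following maximal inequality (van der Vaart & Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). For fixed points $\mathbf x_i$, independent centered variables $|V_i|\le1$, and a class $\mathcal E$ of VC dimension $d\ge1$,

$$
E\sup_{E'\in\mathcal E}\Big|n^{-1}\sum_iV_iI(\mathbf x_i\in E')\Big|\le C(d/n)^{1/2}.
$$

Given the covariates, the variables $\{w_i^*I(A_i=a)-1\}\phi_{\mathbf j}(\mathbf X_i)$ are independent, centered and bounded. Applying the inequality to their real and imaginary parts gives

$$
E\,B(w^*)\le C\sum_{l\ge0}2^{-\nu l}\min\{1,(2^l/n)^{1/2}\}\le C\rho_n(\nu).
$$

(ii) Fix $u\in\mathcal U$ and put $g(t)=\int u(s)\varphi_a(s;t)ds$. The level sets of $\lfloor2^l\omega\rfloor$ form nested partitions of the index range into at most $2^l$ intervals. On each interval, let $g_l$ equal the value of $g$ at one of its points. Lemma 3 gives $|g-g_l|\le C2^{-\nu l}$. Hence

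$$
g=g_0+\sum_{l\ge1}(g_l-g_{l-1}),
$$

where the $l$th term is bounded by $C2^{-\nu l}$ and is constant on each of at most $2^l$ intervals. Writing its positive and negative parts as integrals of indicators of level sets, we obtain

$$
\Big|\frac1n\sum_i\{w_iI(A_i=a)-1\}\phi_{\mathbf j}(\mathbf X_i)g(\boldsymbol\gamma_a^{\sf T}\mathbf X_i)\Big|\le C\sum_{l\ge0}2^{-\nu l}B_{a\mathbf jl}(w). \tag{7}
$$

The case $\mathbf j=0$ handles the entries $f_a$.

For the entries $e_a$, multiply $M\{\boldsymbol\beta^{\sf T}(1,\mathbf x^{\sf T})^{\sf T}\}$ by a smooth cutoff that equals one on $[0,1]^p$ and is supported in $(-1/2,3/2)^p$. Expand the product in the Fourier basis $\phi_{\mathbf j}$. Since $M\in C^{p+2}$, the coefficients and their gradients in $\boldsymbol\beta$ are $O\{(1+|\mathbf j|)^{-p-1}\}$, uniformly for bounded $\boldsymbol\beta$. By (O3),

$$
\psi_{a,m}(s;\mathbf x)=\sum_{\mathbf j}c_{\mathbf j}(s)\phi_{\mathbf j}(\mathbf x),\qquad \|c_{\mathbf j}\|_{(r)}\le C(1+|\mathbf j|)^{-p-1}.
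$$

Apply (7) with $u$ replaced by the real and imaginary parts of $uc_{\mathbf j}$, rescaled to lie in $\mathcal U$, and sum over $\mathbf j$. ∎

**Lemma 5.** *Condition on $(A_i,\mathbf X_i)_{i\le n}$, and put $F=f_0^w+f_1^w$. For $T\in\{H,R\}$, the variance of $\widehat T$ is at most $C/n$, and*

$$
|E\widehat T-T(v^w)|\le Cn^{-r/(1+r)}.
$$

*If $F\ge\tau/2>0$, the bias is also at most $Cn^{-\min(2r,1)}$.*

*Proof.* Changing one patient's retention, surrogate and outcome changes either sum over adjacent pairs by a bounded amount. The Efron–Stein inequality gives the variance bound.

For $x=(f_0,f_1,e_0,e_1)$ and $x'=(f_0',f_1',e_0',e_1')$, define the symmetric bilinear forms

$$
Q_H(x,x')=f_0f_1'+f_1f_0',\qquad Q_R(x,x')=e_1f_0'-f_1e_0'+f_0e_1'-e_0f_1'.
$$

Write $Q=Q_T$. Then $\int Q(v^w,v^w)/F=2T(v^w)$, and $|Q(x,x')|\le(f_0+f_1)(f_0'+f_1')$ on $\mathcal C$.

In the rest of this proof, $s<t$ are two surrogate values. Let $P_l=P_l(s,t)$ be the probability that patient $l$ is retained with $S_l\in(s,t)$. Then $P_l\le\min\{1/2,L(t-s)\}$ and $\sum_lP_l=\Lambda(s,t):=N\int_s^tF$. Summing over possible adjacent pairs,

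$$
2N\,E\widehat T=\frac{\varepsilon^2}4\sum_{i\ne j}w_iw_j\iint_{s<t}Q\{v_i(s),v_j(t)\}\prod_{l\ne i,j}(1-P_l)\,ds\,dt. \tag{8}
$$

We have $-P^2\le\log(1-P)+P\le0$ for $0\le P\le1/2$. The product in (8) is therefore $e^{-\Lambda+y}$, with $y\le1$ and $|y|\le L(t-s)(2+\Lambda)$. It differs from $e^{-\Lambda}$ by at most $C(t-s)(1+\Lambda)e^{-\Lambda}$.

Define the measure $d\mu=N^2F(s)F(t)e^{-\Lambda(s,t)}I(s<t)\,ds\,dt$. Write $t-s=\int_0^1I(s<s_0<t)\,ds_0$, and substitute $x_1=\Lambda(s,s_0)$ and $x_2=\Lambda(s_0,t)$. This gives

$$
\int(t-s)(1+\Lambda)\,d\mu\le\int_0^\infty\!\!\int_0^\infty(1+x_1+x_2)e^{-x_1-x_2}\,dx_1\,dx_2=3. \tag{9}
$$

Replacing the product in (8) by $e^{-\Lambda}$ thus costs $O(1)$. The terms $i=j$ can then be included, since $Q\{v_i(s),v_i(t)\}=0$. With $\mathbf p=v^w/F$, which is bounded on $\{F>0\}$, we obtain

$$
2N\,E\widehat T=\int Q\{\mathbf p(s),\mathbf p(t)\}\,d\mu+O(1).
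$$

The first marginal of $\mu$ has density $NF(s)\{1-e^{-\Lambda(s,1)}\}$. It is at most $NF$ and differs from $NF$ by total mass at most one. The same holds for the second marginal. The identity $2Q(x,x')=Q(x,x)+Q(x',x')-Q(x-x',x-x')$ now gives

$$
N|E\widehat T-T(v^w)|\le C+C\int|\mathbf p(s)-\mathbf p(t)|^2\,d\mu. \tag{10}
$$

Smoothness of $v^w$ implies $|\mathbf p(s)-\mathbf p(t)|\le C\min\{1,(t-s)^r/F(s)\}$.

If $F\ge\tau/2>0$, the integral in (10) is at most $C\int(t-s)^{2r}d\mu$. The mass of $\mu$ is at most $CN$, so (9) and Hölder's inequality bound this by $CN^{1-\min(2r,1)}$.

In general, pairs with $t-s>\ell$ have $\mu$-mass at most $3/\ell$ by (9). The other pairs contribute at most $C\ell^r\int F(s)^{-1}d\mu\le CN\ell^r$. Taking $\ell=N^{-1/(1+r)}$ completes the proof. ∎

**Proof of Theorem 3.** At each $s$, both $\bar v$ and $v^{w^*}$ are averages of bounded independent vectors with mean $v$. Hence

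$$
E\|\bar v-v\|_1+E\|v^{w^*}-v\|_1\le Cn^{-1/2}. \tag{11}
$$

The selected weights always satisfy $B(w)\le C_*\rho_n(\nu)+B(w^*)$. On $\mathcal M_{\rm OR}$, Lemma 4, (11) and Markov's inequality therefore give $\|v^w-v\|_{\mathcal U}\le C\rho_n(\nu)$ with probability at least $1-\eta/2$.

On $\mathcal M_{\rm PS}$, let $\mathbf d\in\mathbb R^n$ be the difference between the fitted and true linear predictors. The predictors are bounded, so strong concavity of the log likelihood gives

$$
c\|\mathbf d\|_2^2\le\sum_i\{A_i-\pi_1(\mathbf X_i)\}d_i.
$$

Thus $\|\mathbf d\|_2$ is at most a constant times the norm of the projection of the residual vector on the column space of the design matrix. That projection has expected squared norm at most $\dim\boldsymbol\Phi$. Consequently

$$
E\Big(n^{-1}\sum_i|\widehat w_i-w_i^*|\Big)\le Cn^{-1/2}.
$$

Both $B(w)$ and $v^w$ are Lipschitz in $w$ for the norm $n^{-1}\sum_i|w_i|$. It follows that $E\,B(\widehat w)\le C\rho_n(\nu)$ and $E\|v^{\widehat w}-v\|_1\le Cn^{-1/2}$, with constants that do not involve $C_*$. For large $C_*$, we therefore have $w=\widehat w$ and $\|v^w-v\|_{\mathcal U}\le Cn^{-1/2}$ with probability at least $1-\eta/2$.

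In either class, the event just obtained depends only on $(A_i,\mathbf X_i)_{i\le n}$. On it, Lemma 2 bounds $|T(v^w)-T(v)|$ for $T=H,R,\Delta$, and gives $F\ge\tau/2$ when $\tau>0$. Lemma 5 bounds the conditional bias and variance of $\widehat H$ and $\widehat R$. The estimator $\widehat\Delta$ has conditional mean $\Delta(v^w)$ and conditional variance at most $C/n$.

By Chebyshev's inequality, all three errors are of the order stated in the theorem outside a further event of probability at most $\eta/2$. Since $H\le1/2$, $|R|\le1$ and $\Delta\ge\Delta_0$, the map (1) is uniformly Lipschitz near the true values. The theorem follows. ∎

**Remark 2.** For fixed $s$, the function $g(t)=\int_0^s\varphi_a(s';t)ds'$ is monotone. The proof of (7) then applies with $\nu=1$ and $\omega=(1-g)/2$. If $w$ minimizes $B$ with $\nu=1$, Lemma 4(i) shows that $n^{-1}\sum_iw_iI(A_i=a,S_i\le s)$ estimates $P(S^{(a)}\le s)$ at rate $n^{-1/2}$ on $\mathcal M_{\rm OR}$, for all $r$ and $q$.
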